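# On Recomposing Directed Graphical Belief Function Models from Their Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network is the composition of its marginals along any junction tree. We ask which compositions of marginals reproduce a directed graphical belief function model, and answer the question for both composition operators. For f-composition, the criterion is d-separation. Hence f-composition along a junction tree is exact for every directed model, even when d-composition is undefined. For d-composition of a non-dogmatic model, the criterion is that each variable enters no earlier than its parents and in a set containing them. For generic parameters, both criteria are also necessary. A generic model therefore determines its directed graph, and there are generic models on $2n$ variables with junction trees of clique size 3 whose decomposable d-compositional models all need a marginal for $n+1$ variables. We also give an output-sensitive algorithm for the prior clique marginals, and a graphical criterion for the f-composition identities that survive observations for all state spaces.

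**Keywords:** belief functions, composition operators, directed graphical models, junction trees, conditionals, d-separation

## 1. Introduction

A Bayesian network can be triangulated and rebuilt from its clique marginals, starting from any clique. Jiroušek, Kratochvíl and Shenoy [5] studied this construction in the Dempster-Shafer (D-S) theory, which has two composition operators. They showed that the d-composition of the clique marginals returns the joint belief function *if all the compositions are defined* [5, Proposition 12]. The proviso is needed because a conditional may have negative masses. For undefined cases, they suggested f-composition as an approximation.

In this paper, we ask what the graph says about this proviso. Which sequences of marginals reproduce a directed model, and with which operator? The answer reverses the roles of the two operators.

- Along any junction tree, the f-composition of the marginals of a directed model is exact (Corollary 8). No positivity assumption is needed.
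- For generic parameters, a conditional exists if and only if it is unconfounded in the sense of causal diagrams (Proposition 6).
- Generically, the only d-compositions that reproduce the model are those that follow the arrows (Proposition 7). Thus, unlike in probability theory, distinct graphs are never equivalent (Corollary 9).
- The clique size that a generic model needs for a decomposable d-compositional model is a register-allocation number, not treewidth (Proposition 11). It can be linear in the number of variables when the moral graph has treewidth 2.

These results concern models without observations. Proposition 14 describes what remains of the first one after evidence is entered.

Directed models with vacuous-marginal conditionals go back to Cano et al. [1]. The f- and d-composition operators were introduced in [8] and [6], and conditions for their agreement were given in [4, 5]. Kłopotek [9] turns hypertree factorizations into directed networks by admitting negative masses. Vejnarová [16] compares compositional models with networks built on a different conditioning rule. The independence relation behind f-composition is a semigraphoid [7]. The positive half of Proposition 4 can also be derived from this fact, Proposition 2, and the theorem of Verma and Pearl [17]. We have not found it stated, and we prove it directly.

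Section 2 fixes the notation. Sections 3 and 4 treat a single composition step, and Section 5 treats arbitrary sequences. Section 6 is devoted to decomposable models, and Section 7 to observations.

## 2. Belief Functions and Composition

Every variable $X$ has a finite state space $\Omega_X$ with at least two states. Letters $r,s,t,\ldots$ denote sets of variables, and $\Omega_r=\times_{X\in r}\Omega_X$. In superscripts, $rs$ abbreviates $r\cup s$. The *join* of $\mathsf a\subseteq\Omega_r$ and $\mathsf b\subseteq\Omega_s$ is
$$\mathsf a\bowtie\mathsf b=\{x\in\Omega_{r\cup s}:x^{\downarrow r}\in\mathsf a,\ x^{\downarrow s}\in\mathsf b\}.$$
If $r\cap s\subseteq u\subseteq r\cup s$, then
$$(\mathsf a\bowtie\mathsf b)^{\downarrow u}=\mathsf a^{\downarrow r\cap u}\bowtie\mathsf b^{\downarrow s\cap u}.\tag{1}$$

We view a *basic probability assignment* (BPA) $m$ for $r$ as the law of a random nonempty set $S\subseteq\Omega_r$. The marginal $m^{\downarrow s}$ is the law of $S^{\downarrow s}$. Dempster's combination $m_1\oplus m_2$ is the law of the join of two independent random sets, given that the join is nonempty. Up to normalization, it multiplies the commonality functions $Q_m(\mathsf a)=P(S\supseteq\mathsf a)$ [14], and the *removal* $\ominus$ divides them. BPA $m$ is *vacuous* if $m(\Omega_r)=1$, and *non-dogmatic* if $m(\Omega_r)>0$. Marginals of a non-dogmatic BPA are non-dogmatic and have positive commonalities.

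Let $m_1$ and $m_2$ be BPAs for $r$ and $s$, and let $t=r\cap s$. Their *d-composition* is
$$m_1\triangleright_d m_2=m_1\oplus(m_2\ominus m_2^{\downarrow t}).$$
It is defined only if $m_2\ominus m_2^{\downarrow t}$ is a BPA. We use it only for non-dogmatic $m_2$.

The *f-composition* $m_1\triangleright_f m_2$ is always defined [5, Definition 5]. If $m_1^{\downarrow t}=m_2^{\downarrow t}$, it is given by
$$(m_1\triangleright_f m_2)(\mathsf c)=\frac{m_1(\mathsf c^{\downarrow r})\,m_2(\mathsf c^{\downarrow s})}{m_2^{\downarrow t}(\mathsf c^{\downarrow t})}$$
when $\mathsf c=\mathsf c^{\downarrow r}\bowtie\mathsf c^{\downarrow s}$ and the denominator is positive, and it is zero otherwise. Both operators preserve the first marginal: $(m_1\triangleright m_2)^{\downarrow r}=m_1$ [5, Proposition 6]. Repeated compositions are read from left to right.

For disjoint $r,s,t$, we say that $r$ and $s$ are *f-independent given $t$* if
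$$m^{\downarrow rst}=m^{\downarrow rt}\triangleright_f m^{\downarrow st}.$$
This is the conditional independence of [7]. By the formula above, it is equivalent to the conjunction of two conditions:

- **(F1)** $S^{\downarrow rst}=S^{\downarrow rt}\bowtie S^{\downarrow st}$ with probability one.
- **(F2)** $S^{\downarrow rt}$ and $S^{\downarrow st}$ are stochastically independent given $S^{\downarrow t}$.

**Definition 1** *Let $r$ and $s$ be disjoint. A* conditional for $r$ given $s$ *is a BPA $\kappa$ for $r\cup s$ such that $\kappa^{\downarrow s}$ is vacuous. BPA $m$* has a conditional *for $r$ given $s$ if $m^{\downarrow rs}=m^{\downarrow s}\oplus\kappa$ for such a $\kappa$.*

The following facts are elementary (compare [4, 5]).

**Proposition 2** *Let $\mu$ be a BPA for the disjoint union $r\cup s$.*

1. *Suppose $\mu=\mu^{\downarrow s}\oplus\kappa$ for a conditional $\kappa$ given $s$. Then, for every nonempty $\mathsf a\subseteq\Omega_s$,*
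$$\mu^{\downarrow s}(\Omega_s)\,\mu(\mathsf a\times\Omega_r)=\mu^{\downarrow s}(\mathsf a)\sum_{\mathsf d\supseteq\mathsf a\times\Omega_r:\ \mathsf d^{\downarrow s}=\Omega_s}\mu(\mathsf d).\tag{2}$$
*Moreover, $\nu\triangleright_f\mu=\nu\oplus\kappa$ for every BPA $\nu$ for a set $u$ with $u\cap(r\cup s)=s$ and $\nu^{\downarrow s}=\mu^{\downarrow s}$.*
2. *Suppose $\mu$ is non-dogmatic. Then $\mu\ominus\mu^{\downarrow s}$ is a BPA if and only if $\mu$ has a conditional for $r$ given $s$. In that case, the conditional equals $\mu\ominus\mu^{\downarrow s}$.*

**Proof** 1. Let $A$ and $R$ be independent with laws $\nu$ and $\kappa$ (one may take $\nu=\mu^{\downarrow s}$). The set $A^{\downarrow s}\bowtie R$ has law $\mu$, and its projection to $s$ is $A^{\downarrow s}$. Hence
$$\mu(\mathsf a\times\Omega_r)=\mu^{\downarrow s}(\mathsf a)\,P(R\supseteq\mathsf a\times\Omega_r),$$
and $\mu(\mathsf d)=\mu^{\downarrow s}(\Omega_s)\kappa(\mathsf d)$ whenever $\mathsf d^{\downarrow s}=\Omega_s$. Together these give Equation (2).

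The set $A\bowtie R$ is the join of its projections $A$ and $A^{\downarrow s}\bowtie R$, and these are independent given $A^{\downarrow s}$. Thus (F1) and (F2) hold, and $\nu\oplus\kappa=\nu\triangleright_f\mu$.

2. If the conditional $\kappa$ exists, then $Q_\mu=Q_{\mu^{\downarrow s}}Q_\kappa$, so $\kappa=\mu\ominus\mu^{\downarrow s}$. Conversely, let $\kappa=\mu\ominus\mu^{\downarrow s}$ be a BPA. Then $\mu=\mu^{\downarrow s}\oplus\kappa$, and Equation (1) gives $\mu^{\downarrow s}=\mu^{\downarrow s}\oplus\kappa^{\downarrow s}$. So the commonality function of $\kappa^{\downarrow s}$ is constant on nonempty sets, which means that $\kappa^{\downarrow s}$ is vacuous. ■

## 3. Directed Graphical Models and f-Composition

Let $G$ be an acyclic directed graph whose nodes $V=\{X_1,\ldots,X_n\}$ are numbered topologically, and put $v_i=\{X_1,\ldots,X_i\}$. The *family* of $X$ is $\{X\}\cup Pa(X)$. The set $An(s)$ consists of $s$ and all its ancestors, and $s$ is *ancestral* if $An(s)=s$.

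Recall that $t$ *d-separates* $r$ and $s$ if it separates them in the moral graph of the subgraph induced by $An(r\cup s\cup t)$. Equivalently [10], there is no *active* path from $r$ to $s$, that is, no path whose colliders lie in $An(t)$ and whose other nodes lie outside $t$.

**Definition 3** *A* directed model *on $G$ is a BPA $m=m_1\oplus\cdots\oplus m_n$, where $m_i$ is a conditional for $X_i$ given $Pa(X_i)$.*

Let $R_1,\ldots,R_n$ be independent with laws $m_1,\ldots,m_n$. A state *satisfies* $R_i$ if its projection to the family of $X_i$ lies in $R_i$. Each $R_i$ allows some value of $X_i$ for every state of the parents, so states can always be extended in topological order. Consequently, $S=R_1\bowtie\cdots\bowtie R_n$ is never empty and has law $m$. For the same reason,
$$S^{\downarrow v}=\mathop{\bowtie}_{X_i\in v}R_i\qquad\text{for every ancestral }v.\tag{3}$$

For fixed state spaces, the conditionals range over a product of simplices. The masses of $m$ and of its marginals are polynomials on this parameter set. A statement holds for *generic* models if it holds outside the zero set of a polynomial that does not vanish identically there. Such a zero set is nowhere dense and has measure zero. Finitely many generic statements hold simultaneously. In particular, we may assume that all parameters of a generic model are positive, so that the model is non-dogmatic.

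**Proposition 4** *Let $r,s,t\subseteq V$ be disjoint. If $t$ d-separates $r$ and $s$, then they are f-independent given $t$ in every directed model on $G$. Otherwise, the f-independence fails in generic models.*

**Proof** Assume d-separation. By Equation (3), we may suppose $V=An(r\cup s\cup t)$. Then $V\setminus t$ splits into $r'\supseteq r$ and $s'\supseteq s$ so that every family lies in $r'\cup t$ or in $s'\cup t$. Let $I$ index the families contained in $r'\cup t$, and let $J$ index the others.

The main step is to show that the value of $S^{\downarrow t}$ does not couple these two groups. Put $t_i=t\cap v_i$. Take the states of $(r'\cup t)\cap v_i$ that satisfy all $R_j$ with $j\in I$, $j\le i$, and let $T_i$ be their projection to $t_i$. Define $T_i'$ in the same way from $s'$ and $J$. By Equations (1) and (3),
$$S^{\downarrow t_i}=T_i\cap T_i'.$$

If $i\in I$, then $X_i\notin s'$. Hence $T_i'=T_{i-1}'\bowtie\Omega_{t_i}$, while $T_i\subseteq T_{i-1}\bowtie\Omega_{t_i}$. Therefore $S^{\downarrow t_i}=S^{\downarrow t_{i-1}}\bowtie T_i$. Symmetrically, $S^{\downarrow t_i}=S^{\downarrow t_{i-1}}\bowtie T_i'$ for $i\in J$.

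Fix a nonempty $\mathsf a\subseteq\Omega_t$ and write $\mathsf a_i=\mathsf a^{\downarrow t_i}$. Induction on $i$ shows that $S^{\downarrow t}=\mathsf a$ if and only if
$$\mathsf a_{i-1}\bowtie T_i=\mathsf a_i\ \text{ for all }i\in I,\qquad \mathsf a_{i-1}\bowtie T_i'=\mathsf a_i\ \text{ for all }i\in J.$$
The first condition involves only $(R_i)_{i\in I}$, and the second only $(R_i)_{i\in J}$. So the two groups remain independent given $S^{\downarrow t}=\mathsf a$.

Let $S_I\subseteq\Omega_{r'\cup t}$ and $S_J\subseteq\Omega_{s'\cup t}$ be the sets of states satisfying the respective groups. Since $S=S_I\bowtie S_J$, Equation (1) gives
$$S^{\downarrow rst}=S_I^{\downarrow rt}\bowtie S_J^{\downarrow st},\qquad S^{\downarrow rt}=S_I^{\downarrow rt}\bowtie S^{\downarrow t},\qquad S^{\downarrow st}=S_J^{\downarrow st}\bowtie S^{\downarrow t}.$$
This proves (F1) and (F2).

Now suppose $t$ does not d-separate $r$ and $s$. Then some Bayesian network on $G$ with binary variables violates the probabilistic conditional independence [2, 11]. Embed it in the given state spaces. Let $R_i$ be the graph of a random function whose values are drawn independently from the conditional distributions of $X_i$. Then $S$ is a singleton distributed according to the network. So, for some singleton $\mathsf c$, the polynomial
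$$m^{\downarrow rst}(\mathsf c)\,m^{\downarrow t}(\mathsf c^{\downarrow t})-m^{\downarrow rt}(\mathsf c^{\downarrow rt})\,m^{\downarrow st}(\mathsf c^{\downarrow st})$$
is not identically zero. It vanishes whenever f-independence holds. ■

**Example 1** The positive half of Proposition 4 does not follow from factorization alone. Consider an undirected model on the binary chain $X-Y-Z$, where each of the two factors gives mass $1/2$ to the whole space and $1/2$ to $\{(0,0)\}$. The cylinder $\{Y=0\}$ is not a focal element of their combination $m$. Yet $m^{\downarrow XY}\triangleright_f m^{\downarrow YZ}$ gives it mass $\frac14\cdot\frac14\big/\frac34=\frac1{12}$.

## 4. Existence of Conditionals

**Definition 5** *For disjoint $r,s\subseteq V$, let $h$ be the set of nodes from which a directed path, possibly of length zero, leads to $r$ without meeting $s$. We say that $s$* shields *$r$ if $h\cap An(s)=\emptyset$.*

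Equivalently, $r$ and $s$ are d-separated by the empty set once the edges leaving $s$ are deleted. This is Pearl's condition under which observing $s$ and intervening on $s$ have the same effect on $r$ [12]. Notice that $s$ shields $V\setminus s$ exactly when $s$ is ancestral.

**Proposition 6** *If $s$ shields $r$, then every directed model on $G$ has a conditional for $r$ given $s$. Otherwise, a generic model has none, and its removal $m^{\downarrow rs}\ominus m^{\downarrow s}$ has a negative mass.*

**Proof** Suppose $s$ shields $r$. The parents of nodes of $h$ lie in $h\cup s$, so $An(s)\cup h$ is ancestral. Let $R\subseteq\Omega_{h\cup s}$ consist of the states that satisfy all $R_i$ with $X_i\in h$. Extending states in topological order shows that $R^{\downarrow s}=\Omega_s$. Since $h\cap An(s)=\emptyset$, the set $R$ is independent of $S^{\downarrow An(s)}$. Equations (1) and (3) give
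$$S^{\downarrow rs}=S^{\downarrow s}\bowtie R^{\downarrow rs}.$$
So the law of $R^{\downarrow rs}$ is the required conditional.

Otherwise, let $U$ be the last node of $h\cap An(s)$. Choose a directed path from $U$ to some $X\in s$ that meets $s$ only in $X$. Choose another, from $U$ to some $Y\in r$, that avoids $s$ and meets $r$ only in $Y$ (possibly $Y=U$). The first path lies in $An(s)$ and the second in $h$. By the choice of $U$, the first path meets $h$ only in $U$. Hence the paths share only $U$, and $X,Y$ are their only nodes in $r\cup s$.

Name one state of each variable $0$, and define a model as follows.

- The conditional of $U$ gives mass $1/2$ to $\{U=0\}$ and $1/2$ to the whole space.
- Every other node $Z$ on the paths, with predecessor $Z'$, has the single focal element $\{Z'=0\Rightarrow Z=0\}$.
- All remaining conditionals are vacuous.

Let $\mathsf a\subseteq\Omega_s$ be the cylinder $\{X=0\}$. The random set $S$ has two equally likely values. In the first, all path nodes are $0$. Then $S^{\downarrow s}=\mathsf a$, but $S^{\downarrow rs}\ne\mathsf a\times\Omega_r$ because $Y=0$.

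In the second, only the implications are imposed. They are satisfied when all path nodes are $0$, and also when all path nodes except possibly $X$ are nonzero. Hence $S^{\downarrow s}=\Omega_s$ and $S^{\downarrow rs}\supseteq\mathsf a\times\Omega_r$.

For $\mu=m^{\downarrow rs}$, the left side of Equation (2) is therefore $0$ and the right side is $1/4$. As Equation (2) is polynomial in the parameters, it fails generically. Proposition 2 completes the proof. ■

Thus, although the existence of a conditional looks like a system of inequalities, it imposes equalities. This is why it is exceptional unless the graph forces it.

## 5. Compositional Models of a Directed Model

Consider any sequence $q_1,\ldots,q_\ell$ of sets with union $V$. Put $u_0=\emptyset$ and
$$u_j=q_1\cup\cdots\cup q_j,\qquad s_j=q_j\cap u_{j-1},\qquad b_j=q_j\setminus u_{j-1}.$$
We say that the sequence *f-reproduces* (or *d-reproduces*) $m$ if
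$$m=m^{\downarrow q_1}\triangleright m^{\downarrow q_2}\triangleright\cdots\triangleright m^{\downarrow q_\ell}\tag{4}$$
holds with $\triangleright_f$ (or with $\triangleright_d$, all compositions being defined). The next assertion is the main result.

**Proposition 7**

1. *If $s_j$ d-separates $b_j$ and $u_{j-1}\setminus s_j$ for all $j$, then the sequence f-reproduces every directed model on $G$.*
2. *If $q_j$ contains all parents of the nodes of $b_j$ for all $j$, then the sequence d-reproduces every non-dogmatic directed model on $G$.*
3. *A generic model is f-reproduced only by the sequences in 1, and d-reproduced only by the sequences in 2.*

**Proof** Both operators preserve the first marginal. So Equation (4) holds if and only if
$$m^{\downarrow u_j}=m^{\downarrow u_{j-1}}\triangleright m^{\downarrow q_j}\qquad(j=2,\ldots,\ell).\tag{5}$$
Let *generic* mean that the negative conclusions of Propositions 4 and 6 hold for all the finitely many triples and pairs to which they apply. The statements about $\triangleright_f$ then follow from Proposition 4.

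Under the condition in 2, every $u_j$ is ancestral. Let $\kappa_j$ be the law of the set of states of $q_j$ that satisfy all $R_i$ with $X_i\in b_j$. It is a conditional given $s_j$. By Equations (3) and (1),
$$m^{\downarrow u_j}=m^{\downarrow u_{j-1}}\oplus\kappa_j,\qquad m^{\downarrow q_j}=m^{\downarrow s_j}\oplus\kappa_j.$$
Proposition 2 gives $\kappa_j=m^{\downarrow q_j}\ominus m^{\downarrow s_j}$, and Equation (5) follows.

Conversely, suppose the sequence d-reproduces a generic $m$. By Proposition 2, each $\kappa_j=m^{\downarrow q_j}\ominus m^{\downarrow s_j}$ with $j\ge2$ is a conditional given $s_j$. For $j<\ell$, we have
$$m=m^{\downarrow u_j}\oplus(\kappa_{j+1}\oplus\cdots\oplus\kappa_\ell),$$
and the vacuous extension of the bracket to $V$ is a conditional given $u_j$. Proposition 6 implies that every $u_j$ is ancestral. So the parents of the nodes of $b_j$ lie in $u_j$.

By Proposition 2, Equation (5) also holds with $\triangleright_f$. Hence $s_j$ d-separates $b_j$ and $u_{j-1}\setminus s_j$. Adjacent nodes are never d-separated, so those parents lie in $q_j$. ■

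The sequence has the *running intersection property* (RIP) if, for each $j\ge2$, there is $p(j)<j$ with $s_j\subseteq q_{p(j)}$. The edges $\{j,p(j)\}$ then form a tree. Deleting such an edge splits the sets into two groups whose unions intersect in $s_j$. We call an RIP sequence a *junction tree for $G$* if every family is contained in one of its sets. The cliques of any triangulation of the moral graph, in any RIP ordering, are an example.

**Corollary 8** *Every junction tree for $G$ f-reproduces every directed model on $G$.*

**Proof** Delete the edge $\{j,p(j)\}$. Then $q_1,\ldots,q_{j-1}$ lie on one side and $q_j$ on the other, and each family is contained in a set on one of the sides. So $s_j$ separates $b_j$ from $u_{j-1}\setminus s_j$ in the moral graph of $G$. This implies d-separation, and Proposition 7 applies. ■

It matters that *marginals* are composed. The f-composition of a marginal with a conditional can lose information [5, Example 2].

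**Corollary 9** *If a generic directed model on $G$ is also a directed model on a graph $G'$ with the same nodes, then every directed edge of $G$ is an edge of $G'$. In particular, distinct graphs never define the same class of directed models.*

**Proof** List the families of $G'$ in a topological order of $G'$. By part 2 of Proposition 7, applied to $G'$, this sequence d-reproduces the model. By part 3, applied to $G$, the family of each node in $G'$ contains its parents in $G$. ■

**Example 2** Genericity cannot be replaced by positivity of all masses. For binary $X$ and $Y$, give mass $1/39$ to each of the seven sets with both projections full, $3/39$ to each row and each column, and $5/39$ to each singleton. The marginal for $X$ gives $1/3$ to each nonempty set. Tripling the masses of the nine sets with full projection to $X$ yields a conditional for $Y$ given $X$, and its combination with the marginal returns the BPA. By symmetry, this BPA is a directed model on both $X\to Y$ and $Y\to X$.

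## 6. Decomposable Models

By Corollary 8, f-composition needs no larger sets than a triangulation of the moral graph. For d-composition, the elimination must also respect the arrows. Order-constrained elimination is familiar from influence diagrams [3].

**Definition 10** *Given a topological order, let $K(X)$ be the connected component of $X$ in the subgraph induced by $X$ and all later nodes, ignoring directions. Let $L(X)$ be the set of nodes outside $K(X)$ that have a child in $K(X)$. Define*
$$w(G)=\min_{\text{topological orders}}\ \max_{X\in V}\ \bigl(|L(X)|+1\bigr).$$

All nodes of $L(X)$ precede $X$. If $G$ has a single sink, then $K(X)$ consists of $X$ and all later nodes, and $L(X)$ holds the values still needed when $X$ is evaluated. In that case, $w(G)$ is the number of registers needed to evaluate $G$ without recomputation when a result may not overwrite an operand (see Sethi [13]).

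**Proposition 11** *Among the RIP sequences that d-reproduce a generic model on $G$, the least possible value of $\max_j|q_j|$ is $w(G)$.*

**Proof** Take an optimal order and put $q_j=\{X_j\}\cup L(X_j)$. Then $b_j=\{X_j\}$, and $Pa(X_j)\subseteq L(X_j)=s_j$. If $L(X_j)\neq\emptyset$, let $X_i$ be its last node. Then $K(X_j)\subseteq K(X_i)$, so $L(X_j)\subseteq q_i$. Thus the sequence has RIP, and it d-reproduces the model by Proposition 7.

Conversely, take an RIP sequence that d-reproduces a generic model. It satisfies the condition in part 2 of Proposition 7. Write $\beta(Y)=j$ if $Y\in b_j$, and order the nodes by $\beta$, topologically within each $b_j$. This order is topological.

Root the tree at $1$, and write $i\preceq j$ if $i$ lies on the path from $j$ to the root. Indices decrease along this path. If $Y\in q_j$, then RIP implies that $\beta(Y)\preceq j$ and that $Y$ belongs to every set on the path between $\beta(Y)$ and $j$. In particular, an edge $Y\to Z$ gives $Y\in q_{\beta(Z)}$ and $\beta(Y)\preceq\beta(Z)$.

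Let $X\in b_j$. All nodes of $K(X)$ have $\beta\ge j$, and adjacent nodes have $\preceq$-comparable values of $\beta$. Induction along paths from $X$ therefore gives $j\preceq\beta(Z)$ for all $Z\in K(X)$.

Now let $Y\in L(X)$ have a child $Z\in K(X)$. Since $\beta(Y)\le j$, the index $j$ lies on the path between $\beta(Y)$ and $\beta(Z)$. Hence $Y\in q_j$. So $\{X\}\cup L(X)\subseteq q_j$, and $\max_j|q_j|\ge w(G)$. ■

**Example 3 (Ladder)** Take $2n$ variables, $n\ge3$, with the directed path
$$X_1\to\cdots\to X_n\to Y_n\to\cdots\to Y_1$$
and the additional edges $X_i\to Y_i$ for $i<n$. The moral graph is already decomposable. Its cliques are $\{X_i,Y_i,Y_{i+1}\}$ and $\{X_i,X_{i+1},Y_{i+1}\}$ for $i<n$. The topological order is unique, and the largest $L$ is $L(Y_n)=\{X_1,\ldots,X_n\}$. So $w(G)=n+1$.

For binary variables, every directed model on this graph is the f-composition of $2n-2$ marginals with at most 255 focal elements each. For a generic model, every RIP sequence that d-reproduces it contains a set of at least $n+1$ variables. The marginal for that set has at least $3^{n+1}$ focal elements, because all products of nonempty subsets of the state spaces are focal.

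The gap already appears in the graph of the Changing tires example [5, Example 3]. That graph has a junction tree with sets of size 3, but $w(G)=4$.

The exactness of f-composition also gives a way to compute the clique marginals without commonality functions.

**Proposition 12** *Let a directed model be given by lists of the focal elements of its conditionals, $M$ in total. Let $q_1,\ldots,q_\ell$ be a junction tree for $G$, and let each $m^{\downarrow q_j}$ have at most $F$ focal elements. Then all the marginals $m^{\downarrow q_j}$ can be computed by processing*
$$O\Bigl(FM+F^2\sum_j|q_j|\Bigr)$$
*pairs of focal elements. Each pair requires a bounded number of joins, projections, table updates and arithmetic operations, with no subtraction.*

**Proof** We maintain $\mu_j^i=m^{\downarrow q_j\cap v_i}$ for $i=0,\ldots,n$. Each of these is a marginal of $m^{\downarrow q_j}$, so it has at most $F$ focal elements. At stage $i$, only the sets containing $X_i$ change, and they form a subtree.

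Choose $q_a$ containing the family of $X_i$. By Equations (1) and (3), $\mu_a^i=\mu_a^{i-1}\oplus m_i$. Traverse the subtree outward from $a$. When passing from an updated $j$ to its neighbor $k$, put
$$\mu_k^i=\bigl(\mu_j^i\triangleright_f\mu_k^{i-1}\bigr)^{\downarrow q_k\cap v_i}.$$

To verify this step, delete the tree edge $\{j,k\}$. Let $u$ and $u'$ be the unions of the sets on the sides of $j$ and $k$, respectively. The family of $X_i$ lies in $u\cap v_i$. Every earlier family lies in $u\cap v_i$ or in $u'\cap v_{i-1}$. These two sets intersect in $t=q_j\cap q_k\cap v_{i-1}$. Since $v_i$ is ancestral, $t$ d-separates $(q_j\cap v_i)\setminus t$ from $(q_k\cap v_{i-1})\setminus t$.

By Proposition 4, the composition is the marginal of $m$ for $(q_j\cap v_i)\cup(q_k\cap v_{i-1})$. This set contains $q_k\cap v_i$, because $X_i\in q_j$.

The combinations examine at most $FM$ pairs in total. There are at most $\sum_j|q_j|$ compositions, and each examines at most $F^2$ pairs. ■

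The messages of the Shenoy-Shafer architecture [15] obey no such bound. In the ladder, give all variables the states $0,\ldots,2n-1$. Let $X_1$ be Bayesian, $Y_n=X_n$, and $Y_i=Y_{i+1}$ for $i<n$. Let $X_{i+1}=\phi_i(X_i)$, where $\phi_i$ is either the identity or the transposition of $2i$ and $2i+1$, each with mass $1/2$. All marginals are Bayesian, so $F\le(2n)^3$ for the cliques of Example 3. However, one message through the separator $\{X_2,Y_2\}$ is the law of the graph of $\phi_{n-1}\circ\cdots\circ\phi_2$, which has $2^{n-2}$ focal elements.

## 7. Observations

Suppose the variables $e\subseteq V$ are observed in state $\varepsilon$. Put
$$S_\varepsilon=\{x\in\Omega_{V\setminus e}:(x,\varepsilon)\in S\}.$$
The *posterior* given by Dempster's rule is the law of $S_\varepsilon$ given $S_\varepsilon\ne\emptyset$. We assume that this event has positive probability.

For Bayesian networks, the independences of the posterior are described by d-separation given $t\cup e$. For f-composition, the criterion is stricter: connected ancestors of the evidence behave as if they had a hidden common parent.

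**Definition 13** *Let $D_1,\ldots,D_g$ be the connected components that remain when $e$ is deleted from the moral graph of the subgraph induced by $An(e)$. The graph $G^e$ has the nodes $V\setminus e$ and new nodes $H_1,\ldots,H_g$. Its edges are $H_k\to Z$ for all $Z\in D_k$, together with the edges of $G$ that start outside $e$ and end outside $An(e)$.*

**Proposition 14** *Let $r,s,t\subseteq V\setminus e$ be disjoint. The following are equivalent.*

1. *For all state spaces, all directed models on $G$, and all $\varepsilon$, the sets $r$ and $s$ are f-independent given $t$ in the posterior.*
2. *The set $t$ d-separates $r$ and $s$ in $G^e$.*

**Proof** Assume 2, and substitute $\varepsilon$ into all the $R_i$. For $X_i\notin An(e)$, this leaves a conditional given the unobserved parents. For $X_i\in An(e)$, the unobserved part of the family is empty or lies in a single $D_k$. Let $\Gamma_k\subseteq\Omega_{D_k}$ be the join of the substituted sets belonging to $D_k$.

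Now $S_\varepsilon\ne\emptyset$ exactly when every $\Gamma_k$ is nonempty and $\varepsilon$ satisfies the $R_i$ whose families lie in $e$. These events involve disjoint groups of the $R_i$. So, after conditioning, the $\Gamma_k$ and the $R_i$ with $X_i\notin An(e)$ are still independent.

Give $H_k$ the state space $\Omega_{D_k}$ and the conditioned law of $\Gamma_k$, and let each $Z\in D_k$ copy its coordinate of $H_k$. The posterior is a marginal of the resulting directed model on $G^e$. Proposition 4 gives 1.

Conversely, let $\pi$ be an active path in $G^e$ from $X\in r$ to $Y\in s$. A node of $D_k$ has only one parent in $G^e$. Hence the colliders of $\pi$, and their descendants, lie outside $An(e)$. The colliders cut $\pi$ into segments, each consisting of two directed paths from a common top node (one path may have length zero).

We construct a model on $G$ whose states are tuples. Every item below occupies a new coordinate, so overlaps between paths are harmless. Every node also has a dummy binary coordinate fixed at $0$. Steps (a) and (b) follow the usual parity construction for d-separation [2].

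**(a)** A top node in $V$ draws a fair bit. If the top node is $H_k$, its two neighbors $Z,Z'\in D_k$ on $\pi$ draw independent fair bits $\gamma,\gamma'$ instead. The bits are copied down the segments to all non-colliders in $V$.

**(b)** Each collider stores the sum modulo 2 of the bits of its two neighbors on $\pi$. The sum is copied along a directed path to a node of $t$.

**(c)** For each $H_k$ on $\pi$, choose a path $\rho$ from $Z$ to $Z'$ within the component $D_k$. Each node of $\rho$ gets a coordinate $\xi\in\{0,1,2\}$. It is unrestricted at interior nodes, restricted to a set $A_\gamma$ at $Z$, and restricted to a set $B_{\gamma'}$ at $Z'$. If $\rho$ avoids $t$, take $A_i=B_i=\{i\}$ for $i=0,1$. Otherwise, take
$$A_0=B_1=\{0,1\},\qquad A_1=B_0=\{0,2\}.$$

**(d)** Any two consecutive nodes of $\rho$ lie in the family of some node of $An(e)$. That node stores a flag, which is $0$ exactly when their coordinates $\xi$ agree. The flag is copied along a directed path to a node of $e$.

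These rules allow some state of each node for every state of its parents, so they define conditionals. Only the drawn bits are random. Nodes of $e$ carry only flags and dummies, and we take $\varepsilon=0$.

In $S_\varepsilon$, all coordinates $\xi$ along a path $\rho$ share a value, which ranges over $A_\gamma\cap B_{\gamma'}$. If $\rho$ avoids $t$, this intersection is nonempty exactly when $\gamma=\gamma'$. If $\rho$ meets $t$, it equals $\{0\}$ when $\gamma=\gamma'$ and has two elements otherwise.

Nodes of $t$ carry none of the bits from (a). Therefore $S_\varepsilon^{\downarrow t}$ is the singleton of the all-zero state exactly when all sums vanish and $\gamma=\gamma'$ for every $H_k$ on $\pi$. This says that all drawn bits are equal, which has positive probability. Given this event, the common bit is fair, and it can be read both at $X$ from $S_\varepsilon^{\downarrow rt}$ and at $Y$ from $S_\varepsilon^{\downarrow st}$. So (F2) fails. ■

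For example, in the chain $X\to Y\to Z\to E$, the variables $X$ and $Z$ are always f-independent given $Y$. Observing $E$ can destroy this, which cannot happen in a Bayesian network.

## 8. Summary, Conclusions, and Open Problems

For a directed model without observations, f-composition of marginals obeys the same graphical rules as composition in probability theory. Triangulation and the choice of a root clique lose nothing. For non-dogmatic models, d-composition of marginals agrees with it whenever it is defined. Generically, however, it reproduces the model only when it follows the arrows, and a decomposable model then needs sets of size $w(G)$.

The failure of conditionals to exist also carries information. In a generic model, the marginal for $r\cup s$ alone reveals whether $s$ shields $r$, and the joint BPA reveals the directed graph.

We close with two open problems.

- Example 2 shows that models with all masses positive can have conditionals that the graph does not force. Is there a structural description of the BPAs that are directed models on two different minimal graphs?
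- Proposition 12 computes prior marginals, and Proposition 14 shows that the identities it uses can fail after observations. Can posterior clique marginals be computed in time polynomial in the input, the sizes of the clique state spaces, and their own numbers of focal elements?
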